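# Kernel methods for parametric partial differential equations with failed solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griebel and Rieger reconstruct quantities of interest of parametric partial differential equations by support vector regression with a tensor product Szegő kernel. Their uniform error bound has the form $\exp(-C/\sqrt h)+\sqrt\epsilon$, where $h$ is the fill distance and $\epsilon$ bounds the error of every sample. We determine how far this result can be improved when up to $s$ samples, at unknown worst-case positions, may be arbitrarily wrong. We consider deterministic methods, the unit ball of the kernel space, and a fixed number $N$ of parameters. For small $\epsilon$, the least number of samples that gives accuracy $\sqrt\epsilon$ has order $\log^N(1/\epsilon)+s$. For schemes that minimize an equally weighted convex loss of the residuals plus any data-independent penalty, the order is $(s+1)\log^N(1/\epsilon)$, even with optimal nodes. On quasi-uniform nodes, a single failure limits all such schemes to the rate $\exp(-C/\sqrt h)$, and the scheme of Griebel and Rieger retains a rate of this form. In contrast, a method based on error locators has error $O(\exp(-c/h)+\sqrt\epsilon)$ on all sufficiently dense scattered nodes, with up to $ch^{-N}$ failures.

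## 1. Introduction

A surrogate for a parametric partial differential equation is usually built from many runs of a solver. Most runs meet a prescribed tolerance, but a few may return useless values without warning. We study how many additional runs such failures make necessary.

The model problem is

$$-\operatorname{div}\big(a(y,x)\nabla u(y,x)\big)=G(x)\ \text{ in }\mathcal D,\qquad u(y,\cdot)=0\ \text{ on }\partial\mathcal D, \tag{1.1}$$

where $a$ depends affinely on $y\in R:=\prod_{i=1}^N[-r_i,r_i]$ and $0<r_i<1$. A bounded linear functional $q$ defines the quantity of interest $Q(y)=q(u(y,\cdot))$. Under an ellipticity condition, Griebel and Rieger [10] show that $Q$ belongs to the reproducing kernel Hilbert space $\mathcal H_K$ of

$$K(y,z)=\prod_{i=1}^N\frac1{1-w_iy_iz_i} \tag{1.2}$$

for suitable $w_i\in(0,1)$. We write $\|\cdot\|_K$ for its norm, $\mathcal B$ for its unit ball, and $\|\cdot\|_\infty$ for the uniform norm on $R$.

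Given nodes $y_1,\dots,y_n\in R$ and data $b_j\approx Q(y_j)$, their reconstruction is

$$\tilde Q=\arg\min_{g\in\mathcal H_K}\ \sum_{j=1}^n\big(|g(y_j)-b_j|-\epsilon\big)_++\lambda_K\|g\|_K^2+\lambda_{\mathcal M}|g|_{\mathcal M}^2. \tag{1.3}$$

The first term is Vapnik's loss. The last comes from a graph Laplacian; for us, $|\cdot|_{\mathcal M}$ may be any continuous seminorm. Let $h=\max_{y\in R}\min_j|y-y_j|_2$ be the fill distance. If $h$ is small and all samples have error at most $\epsilon$, then [10, Cor. 5.4] gives, for suitable regularization parameters,

$$\|\tilde Q-Q\|_\infty\le\exp(-C/\sqrt h)\big(\|Q\|_K+|Q|_{\mathcal M}\big)+c\sqrt\epsilon. \tag{1.4}$$

The more general estimate [10, Thm. 5.3] admits larger data errors, but it grows with their size.

We call the data *$(\epsilon,s)$-admissible* for $Q$ if $|b_j-Q(y_j)|\le\epsilon$ for all but at most $s$ indices. The *error* of a method is the supremum of its uniform error over all $Q\in\mathcal B$ and all admissible data. A *convex-loss scheme* is a method that returns, for every $b\in\mathbb R^n$, a minimizer of

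$$\sum_{j=1}^n\rho\big(g(y_j)-b_j\big)+\Psi(g),\qquad g\in\mathcal G. \tag{1.5}$$

Here $\rho:\mathbb R\to[0,\infty)$ is convex and not constant, $\mathcal G$ is any set of real functions on $R$, and $\Psi:\mathcal G\to\mathbb R$ is arbitrary. These objects and the nodes are fixed before the data are seen. Neither $\mathcal G$ nor $\Psi$ has to be convex. Thus (1.5) includes (1.3) with any kernel and any geometric term, as well as sparse polynomial fits and neural networks trained to a global minimum.

Let $n_{\rm all}(\eta,\epsilon,s)$ be the least number of samples with which a deterministic, possibly adaptive, method achieves error at most $\eta$. Define $n_{\rm cvx}(\eta,\epsilon,s)$ in the same way for convex-loss schemes, with free choice of the nodes. Unless stated otherwise, constants depend only on $N$, $R$ and $K$. We prove in Corollary 5.4 that there are constants $C_*,\eta_*>0$ such that, for $0<C_*\epsilon\le\eta\le\eta_*$ and all $s\ge0$,

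$$n_{\rm all}(\eta,\epsilon,s)\asymp\log^N(1/\eta)+s\left(\frac{\log(1/\epsilon)}{\log(\eta/\epsilon)}\right)^N. \tag{1.6}$$

If in addition $\eta\le\sqrt\epsilon$, then

$$n_{\rm cvx}(\eta,\epsilon,s)\asymp(s+1)\log^N(1/\eta). \tag{1.7}$$

Convex losses therefore have the optimal order at accuracy $C_*\epsilon$. At the accuracy $\sqrt\epsilon$ of (1.4), each failure costs them $\log^N(1/\epsilon)$ samples, up to a constant, whereas a bounded number per failure suffices.

Failures also give an exact meaning to the square root of $h$ in (1.4). Let the nodes be quasi-uniform, let $\epsilon=0$ and $s\ge1$, and let $s^{1/N}h$ be small. Then the best error of a convex-loss scheme is

$$\exp\Big(-\Theta\big((s^{1/N}h)^{-1/2}\big)\Big), \tag{1.8}$$

with constants that also depend on the mesh ratio. It is attained by (1.3) with $\lambda_{\mathcal M}=0$ (Corollary 3.2 and Theorem 4.6). In particular, no such scheme converges if a fixed fraction of the solves may fail. On the same nodes, Corollary 5.5 gives error $O(e^{-c/h})$ when that fraction is small.

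For $s=0$, the order $\log^N(1/\eta)$ is classical; see [14] for a survey of optimal sampling and [17] for exponential sampling inequalities. Platte, Trefethen and Kuijlaars [15] found a root-exponential barrier for well-conditioned methods on equispaced nodes, which can be circumvented if a finite limiting accuracy is accepted [2]. Our proof of (1.8) uses the same endpoint scale as theirs, but the obstruction is a different one and depends on the form (1.5).

The robustness of kernel regression with Lipschitz losses is studied in [8]. The correction of gross errors by $\ell^1$ minimization goes back to Logan, see [9], and was applied to parametric problems in [1, 18]. For random subspaces it corrects a constant fraction of errors [7]. Lemma 4.4 excludes this for polynomial spaces of high degree, whatever the nodes.

Polynomial fitting with both small and gross errors was studied in [3]. The algorithms of [4, 11, 13] tolerate a constant fraction of outliers at independent random positions. For worst-case positions in one variable, stable versions of the Welch–Berlekamp decoder [20] appear in [5] and, in efficient form, in [16]. We borrow error locators from this line of work and iterative refinement by medians from [4, 13]. To our knowledge, the matching bounds (1.6)–(1.8) for $s\ge1$ are new.

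Section 2 provides polynomial estimates and a sampling inequality, which Section 3 applies to (1.3). The lower bounds are in Section 4, and the optimal method is in Section 5. Section 6 shows that, for $\eta\le\sqrt\epsilon$, both sample counts already occur for one equation of the form (1.1).

## 2. Szegő kernels and polynomials

Following [10], we identify $\mathcal H_K$ with the power series $f=\sum_\nu f_\nu y^\nu$ for which $\|f\|_K^2=\sum_\nu w^{-\nu}f_\nu^2$ is finite. Let $\mathbb P_m$ denote the real polynomials of degree at most $m$ in each variable, and put $r_*=\min_ir_i$.

We use angular coordinates $y_i=r_i\cos\theta_i$ with $\theta\in[0,\pi]^N$. The *angular distance* is the maximum norm distance in $\theta$. It is at most a constant times the square root of the Euclidean distance. In these coordinates, $p\in\mathbb P_m$ is a trigonometric polynomial of degree at most $m$ in each variable. Every such trigonometric polynomial $T$ satisfies Bernstein's inequalities

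$$\|\partial^\nu T\|_\infty\le m^{|\nu|}\|T\|_\infty,\qquad |T(\theta)|\le e^{m\sum_i|\operatorname{Im}\theta_i|}\|T\|_\infty\quad(\theta\in\mathbb C^N), \tag{2.1}$$

where the norms are taken over $\mathbb R^N$.

**LEMMA 2.1.** *There are $\alpha,\beta,C_0>0$ such that the following hold for all integers $m\ge0$.*

*(i) For every $f\in\mathcal H_K$ there is $p\in\mathbb P_m$ with $\|f-p\|_\infty\le C_0e^{-\alpha m}\|f\|_K$.*

*(ii) Every $p\in\mathbb P_m$ satisfies $\|p\|_K\le e^{\beta m}\|p\|_\infty$.*

*Proof.* Let $p$ be the truncated power series of $f$, and put $x=\max_iw_ir_i^2<1$. The Cauchy–Schwarz inequality gives $\|f-p\|_\infty^2\le Nx^{m+1}(1-x)^{-N}\|f\|_K^2$. For (ii), note that $\|p\|_K$ is the quadratic mean of $p$ over the torus $|z_i|=w_i^{-1/2}$, and apply (2.1). □

The following sampling inequality holds at many nodes simultaneously, so it survives the loss of some of them.

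**LEMMA 2.2.** *Suppose that every point of $R$ has at least $k$ nodes within angular distance $\varrho>0$. Put $\delta(\varrho)=\frac32C_0\exp(-\alpha\lfloor1/(2N\varrho)\rfloor)$. Then, for every $f\in\mathcal H_K$, at least $k$ indices $j$ satisfy*

$$|f(y_j)|\ge\tfrac12\|f\|_\infty-\delta(\varrho)\|f\|_K.$$

*Proof.* Take $m=\lfloor1/(2N\varrho)\rfloor$ and $p$ from Lemma 2.1(i). Within angular distance $\varrho$ of a maximum point of $|p|$, (2.1) gives $|p|\ge(1-Nm\varrho)\|p\|_\infty\ge\frac12\|p\|_\infty$. At these points, $|f|\ge\frac12\|f\|_\infty-\frac32\|f-p\|_\infty$. □

We also need the normalized Fejér kernel

$$F_d(\theta)=\left(\frac{\sin(d\theta/2)}{d\sin(\theta/2)}\right)^2.$$

It is an even trigonometric polynomial of degree $d-1$ with $F_d(0)=1$, and

$$0\le F_d(\theta)\le\min\{1,(d\sin(\theta/2))^{-2}\},\qquad F_d(\theta)\ge\tfrac13\ \text{ if }\ d|\sin(\theta/2)|\le1. \tag{2.2}$$

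The lower bound follows from $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$.

## 3. Reconstruction with Vapnik's loss

As in [10, Sec. 5], we compare the values of the functional (1.3) at $\tilde Q$ and at $Q$. We use the Lipschitz continuity of the loss to make the estimate independent of the failed values.

**THEOREM 3.1.** *Let the hypothesis of Lemma 2.2 hold with $k=5(s+1)$. Let $\lambda_K\ge(s+1)\delta(\varrho)$ and $\lambda_{\mathcal M}\ge0$. For $Q\in\mathcal B$ and $(\epsilon,s)$-admissible data, the solution of (1.3) satisfies*

$$\|\tilde Q-Q\|_\infty\le8\epsilon+\frac{9\lambda_K+\lambda_{\mathcal M}|Q|_{\mathcal M}^2}{s+1}.$$

*Proof.* Write $\sigma=s+1$, $\delta=\lambda_K/\sigma$, $f=\tilde Q-Q$ and $x=\|\tilde Q\|_K$. At an accurate sample, the loss of $Q$ is zero and that of $\tilde Q$ is at least $(|f(y_j)|-2\epsilon)_+$. At a failed sample, the two losses differ by at most $\|f\|_\infty$. At least $4\sigma$ of the indices from Lemma 2.2 belong to accurate samples. Since $\|f\|_K\le1+x$, minimality gives

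$$4\sigma\big(\tfrac12\|f\|_\infty-\delta(1+x)-2\epsilon\big)-\sigma\|f\|_\infty+\sigma\delta x^2\le\sigma\delta+\lambda_{\mathcal M}|Q|_{\mathcal M}^2.$$

Hence $\|f\|_\infty\le8\epsilon+\delta(5+4x-x^2)+\lambda_{\mathcal M}|Q|^2_{\mathcal M}/\sigma$. Finally, $5+4x-x^2\le9$. □

**COROLLARY 3.2.** *(i) There is $c>0$ with the following property. Let $H:=(s+1)^{1/N}h\le c$, $\lambda_K=(s+1)e^{-c/\sqrt H}$ and $0\le\lambda_{\mathcal M}\le\lambda_K$. Then, for $Q\in\mathcal B$ and $(\epsilon,s)$-admissible data,*

$$\|\tilde Q-Q\|_\infty\le8\epsilon+\big(9+|Q|_{\mathcal M}^2\big)e^{-c/\sqrt H}.$$

*(ii) If $16\epsilon\le\eta$ and $0<\eta\le1/2$, then $n_{\rm cvx}(\eta,\epsilon,s)\le C(s+1)\log^N(1/\eta)$.*

*Proof.* Put $d=\lceil(5(s+1))^{1/N}\rceil$. Every cube of side $3h$ in $R$ has a node in its interior. For small $H$, every point of $R$ lies in a cube of side $3hd$ contained in $R$. We may thus take $\varrho=C\sqrt H$ in Theorem 3.1, which proves (i).

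For (ii), divide $[0,\pi]^N$ into $\ell^N$ equal cubes, with $\ell\ge d$, and use their centers as nodes. Then we may take $\varrho=\pi d/\ell$. The choice $\ell=d\lceil C\log(1/\eta)\rceil$ gives $9\delta(\varrho)\le\eta/2$. Apply Theorem 3.1 with $\lambda_K=(s+1)\delta(\varrho)$ and $\lambda_{\mathcal M}=0$. □

## 4. Lower bounds

For $0<3\epsilon\le\eta\le4^{-N-3}$, we abbreviate

$$L=\log(1/\eta),\qquad\Lambda=\log(1/\epsilon),\qquad t=\Lambda-L\ge1.$$

Fix $\kappa>0$ and consider the test class

$$\mathcal P(\kappa,\eta)=\{p\in\mathbb P_m:\|p\|_\infty\le\sqrt\eta\},\qquad m=\lfloor\kappa L\rfloor. \tag{4.1}$$

For $\kappa=1/(2\beta)$, Lemma 2.1(ii) shows that it is contained in $\mathcal B$. We prove the bounds on the number of samples for this smaller class, because Section 6 will need them in that form. The first step is the usual zero-data argument from optimal recovery.

**LEMMA 4.1.** *Suppose that a deterministic method has error at most $\eta$ on $\mathcal P(\kappa,\eta)$ for $(\epsilon,s)$-admissible data. Let $y_1,\dots,y_n$ be the nodes it uses when all data are zero. If $f\in\mathcal P(\kappa,\eta)$ and $\|f\|_\infty>\eta$, then $|f(y_j)|>\epsilon$ for more than $s$ indices. In particular, $n>s$.*

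*Proof.* Otherwise the zero data are admissible for both $f$ and $-f$, and no function is within $\eta$ of both. For the last claim, take $f=\sqrt\eta$. □

**THEOREM 4.2.** *Let $0<3\epsilon\le\eta\le4^{-N-3}$. Every method as in Lemma 4.1 satisfies*

$$n\ge c\big(L^N+s(\Lambda/t)^N\big),$$

*where $c>0$ depends only on $N$ and $\kappa$.*

*Proof.* By Lemma 4.1 and scaling, no nonzero element of $\mathbb P_m$ vanishes at all nodes. Hence $n\ge(m+1)^N\ge(\kappa L)^N$.

Put $J=\lceil t\rceil+N\le(N+2)t$ and $k=\lfloor\kappa L/(6J)\rfloor$. If $k\ge1$, divide $[0,\pi]^N$ into $k^N$ equal cubes. For the cube with center $\zeta$, define

$$f=2\eta\prod_{i=1}^N\Big(F_{6k}(\theta_i-\zeta_i)^J+F_{6k}(\theta_i+\zeta_i)^J\Big).$$

This function is even in each $\theta_i$ and has degree at most $6kJ\le m$ in each variable. Also $2\eta\le\|f\|_\infty\le2^{N+1}\eta\le\sqrt\eta$, so it belongs to the test class.

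If $\theta\in[0,\pi]^N$ lies outside the interior of the cube, then for some $i$ both numbers $\theta_i\pm\zeta_i$ have distance at least $\pi/(2k)$ from $2\pi\mathbb Z$. By (2.2),

$$|f|\le2^{N+1}9^{-J}\eta\le e^{-t}\eta=\epsilon$$

at such points. Lemma 4.1 therefore places more than $s$ nodes in the interior of every cube. Together with $n>s$, this yields $n\ge s\max(1,k)^N\ge cs(1+L/t)^N$. Since $1+L/t=\Lambda/t$, the proof is complete. □

We turn to convex losses. It is known that $\ell^1$ regression breaks down if a model function has most of its $\ell^1$ mass on the corrupted nodes, see [12]. The next lemma extends this principle to (1.5). It compares two data sets, so that the penalty cancels.

**LEMMA 4.3.** *Let $f$ be a bounded function on $R$ with $f_j:=f(y_j)\ge0$ for all $j$. Let $S$ be a set of indices with $1\le|S|\le s$ and*

$$\sum_{j\notin S}f_j\le\frac12\sum_{j\in S}f_j. \tag{4.2}$$

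*If a convex-loss scheme has error at most $\eta$ on $\{0,f\}$ for $(0,s)$-admissible data, then $\eta\ge\frac14\min_{j\in S}f_j$.*

*Proof.* Assume that $4\eta<\min_Sf_j$. Let $\rho'$ be the right derivative of $\rho$. A nonnegative, nonconstant function on $\mathbb R$ is not affine. We can therefore choose $T\ge\|f\|_\infty+\eta$ with $W:=\rho'(T)-\rho'(-T)>0$. Define

$$(b^0_j,b^1_j)=\begin{cases}(2T,-2T),&j\in S,\\(0,f_j),&j\notin S.\end{cases}$$

The data $b^0$ are admissible for $0$, and $b^1$ for $f$. Let $u_j$ and $v_j$ be the values at $y_j$ of the respective reconstructions. Then $|u_j|\le\eta$ and $|v_j-f_j|\le\eta$.

Each reconstruction is a competitor in the minimization that defines the other. Adding the two resulting inequalities removes $\Psi$ and gives $\sum_j\Delta_j\ge0$, where

$$\Delta_j=\rho(v_j-b_j^0)-\rho(u_j-b_j^0)-\rho(v_j-b_j^1)+\rho(u_j-b_j^1).$$

For $j\in S$, we have $v_j-u_j>f_j/2$ and $u_j,v_j\in[-T,T]$. Thus

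$$\Delta_j=\int_{u_j}^{v_j}\big(\rho'(x-2T)-\rho'(x+2T)\big)\,dx<-\tfrac12Wf_j.$$

For $j\notin S$,

$$\Delta_j=\int_0^{f_j}\big(\rho'(v_j-x)-\rho'(u_j-x)\big)\,dx\le Wf_j.$$

By (4.2), $\sum_j\Delta_j<0$, which is a contradiction. □

We have to produce (4.2) without any information on the geometry of the nodes. The following lemma does so by counting dimensions. It is an analogue for vector spaces of the fact that a set with a small sumset has large additive energy [19, Ch. 2].

**LEMMA 4.4.** *Let $U\subset\mathbb R^n$ be a subspace of dimension $D\ge1$. Suppose that the componentwise squares of its elements lie in a subspace $U'$ of dimension $D'$. Then there is a nonzero $v\in U$ with the following property. If $1\le s\le n$ and $S$ indexes $s$ entries of $v$ of largest modulus, then*

$$\sum_{j\notin S}v_j^4\le\frac{nD'}{sD^2}\sum_{j=1}^nv_j^4.$$

*Proof.* Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto $U$ and $U'$, and put $\tau=D^2/(nD')$. Their traces are $D$ and $D'$, so

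$$\sum_i\Pi_{ii}^2\ge D^2/n=\tau\sum_i\Pi'_{ii}.$$

Hence some $i$ satisfies $\Pi_{ii}>0$ and $\Pi_{ii}^2\ge\tau\Pi'_{ii}$. Take $v=\Pi e_i$, for which $v_i=\sum_jv_j^2=\Pi_{ii}$. Since $v^2\in U'$,

$$\Pi_{ii}^4=\langle v^2,\Pi'e_i\rangle^2\le\Pi'_{ii}\sum_jv_j^4.$$

It follows that $\sum_jv_j^4\ge\tau(\sum_jv_j^2)^2$. For $j\notin S$, we have $v_j^2\le s^{-1}\sum_lv_l^2$. Therefore

$$\sum_{j\notin S}v_j^4\le\frac1s\Big(\sum_jv_j^2\Big)^2\le\frac1{s\tau}\sum_jv_j^4.\qquad\square$$

**THEOREM 4.5.** *Let $0<3\epsilon\le\eta\le4^{-N-3}$ and $s\ge1$. Suppose that a convex-loss scheme with $n$ arbitrary nodes has error at most $\eta$ on $\mathcal P(\kappa,\eta)$ for $(\epsilon,s)$-admissible data. Then*

$$n\ge c\,s\,(L^2/\Lambda)^N,$$

*where $c>0$ depends only on $N$ and $\kappa$.*

*Proof.* Let $k=\lceil2(3n/s)^{1/N}\rceil$. Since $n>s$, we have $k\le7(n/s)^{1/N}$. It is thus enough to prove $k\ge\kappa L^2/(32\Lambda)$. This is clear if $4k>m$, because then $4k>\kappa L$.

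Assume that $4k\le m$, and put $J=\lfloor m/k\rfloor\ge\kappa L/(2k)$. If $p\in\mathbb P_k$ and $\|p\|_\infty=1$, then Lemma 4.1 applies to $\sqrt\eta\,p^J$. Hence

$$|p(y_j)|>\epsilon^{1/J}\quad\text{for more than $s$ indices }j. \tag{4.3}$$

In particular, the space $U$ of node values of $\mathbb P_k$ has dimension $D=(k+1)^N$. Its squares are node values of $\mathbb P_{2k}$. So $D'\le2^ND$, and $nD'/(sD^2)\le1/3$ by the choice of $k$.

Let $p$ correspond to the vector from Lemma 4.4, normalized by $\|p\|_\infty=1$, and let $S$ be as in that lemma. Then $f=\sqrt\eta\,p^4$ belongs to the test class and satisfies (4.2). By (4.3) and Lemma 4.3,

$$\eta\ge\tfrac14\sqrt\eta\,\epsilon^{4/J}.$$

Taking logarithms and using $\log4\le L/4$, we obtain $L/4\le4\Lambda/J\le8k\Lambda/(\kappa L)$, as required. □

On quasi-uniform nodes, a polynomial of much lower degree can satisfy (4.2) near a corner of $R$.

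**THEOREM 4.6.** *Let the nodes have fill distance $h$ and pairwise distances at least $\gamma h$, where $\gamma>0$. Let $s\ge1$ and $s^{1/N}h\le r_*$. Even for $\epsilon=0$, every convex-loss scheme on these nodes has error at least*

$$\exp\big(-C_\gamma(s^{1/N}h)^{-1/2}\big)$$

*on $\mathcal B$. The constant $C_\gamma$ depends only on $N$, $R$, $K$ and $\gamma$.*

*Proof.* Constants in this proof may depend on $\gamma$. For $\zeta\in[1,2]^N$, put $\xi(y)=\sum_i\zeta_i(r_i-y_i)\in[0,4N]$ and $\xi_j=\xi(y_j)$. Separation of the nodes and summation over dyadic shells give, for $x\ge h$,

$$\#\{j:\xi_j\le x\}\le C(x/h)^N,\qquad\sum_j\max(\xi_j,x)^{-N-1}\le Ch^{-N}x^{-1}. \tag{4.4}$$

Counting subcubes of side $3h$ in the corner cube of side $x/(2N)$ gives

$$\#\{j:\xi_j\le x\}\ge c(x/h)^N\qquad\text{for }6Nh\le x\le r_*. \tag{4.5}$$

Given $\omega_0\in(0,1]$, let $d=\lceil(4N/\omega_0)^{1/2}\rceil$ and $\omega=4N/d^2\in[\omega_0/4,\omega_0]$. The identity $\psi(4N\sin^2(\theta/2))=F_d(\theta)^{N+1}$ defines a polynomial $\psi$ of degree at most $(N+1)d$ with $\psi(0)=1$. By (2.2),

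$$0\le\psi(x)\le\min\{1,(\omega/x)^{N+1}\}\ \text{ on }[0,4N],\qquad\psi\ge3^{-N-1}\ \text{ on }[0,\omega].$$

By (2.1), $|\psi|\le e^{Cd}$ on $[-4N,4N]$. Lemma 2.1(ii) then shows, with a larger $C$, that

$$e^{-Cd}\psi(\xi-x_0)\in\mathcal B\qquad\text{for all }x_0\in[0,4N]. \tag{4.6}$$

*Large $s$.* Take $\zeta=(1,\dots,1)$. For $M\ge3$, put $S=\{j:\psi(\xi_j)\ge M^{-N-1}\}$. This set contains all indices with $\xi_j\le\omega$ and only indices with $\xi_j\le M\omega$. If $6Nh\le\omega\le r_*$, then (4.4) and (4.5) yield

$$\sum_{j\in S}\psi(\xi_j)\ge c(\omega/h)^N,\qquad\sum_{j\notin S}\psi(\xi_j)\le\frac CM(\omega/h)^N,\qquad|S|\le C(M\omega/h)^N.$$

Fix $M$ so large that (4.2) holds. Then take $\omega_0=c's^{1/N}h$, with $c'\le1$ so small that $|S|\le s$. The conditions on $\omega$ hold for all $s\ge s_0$, where $s_0$ is a constant. Lemma 4.3, applied to (4.6) with $x_0=0$, bounds the error from below by $\frac14M^{-N-1}e^{-Cd}$. This proves the assertion for $s\ge s_0$.

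*Small $s$.* It remains to treat $s=1$, since this also covers $1\le s<s_0$. The number of nodes within $\ell^1$ distance $3Nh$ of the corner $(r_1,\dots,r_N)$ is bounded by a constant. Any two of them differ by at least $\gamma h/\sqrt N$ in some coordinate. So the set of $\zeta\in[1,2]^N$ for which their $\xi$-values differ by at most $c'h$ has volume at most $2c'\sqrt N/\gamma$. For a small constant $c'\le1$, some $\zeta$ avoids all these sets.

Some node has $\xi_j\le2Nh$, and all nodes outside the group just considered have $\xi_j>3Nh$. After renumbering, we therefore have $\xi_1\le2Nh$ and $\xi_j-\xi_1\ge c'h$ for all $j\ne1$. Hence $\xi_j-\xi_1\ge c\max(\xi_j,h)$, and (4.4) gives

$$\sum_{j\ne1}\psi(\xi_j-\xi_1)\le C(\omega/h)^{N+1}\le\tfrac12$$

if $\omega_0$ is a small constant multiple of $h$. Apply Lemma 4.3 to (4.6) with $x_0=\xi_1$ and $S=\{1\}$. The error is at least $\frac14e^{-Cd}$, where $d\le C/\sqrt h$. □

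## 5. Reconstruction with error locators

We now construct a method that matches Theorem 4.2. It decodes polynomials of low degree on small patches, and an iteration removes the truncation error of these local approximations.

We use two published estimates for a nonzero real polynomial $p$ of total degree at most $d$, where $d\ge1$, on $I=[0,1]^N$. Wongkew [21] proved that the $\tau$-neighborhood of $\{p=0\}\cap I$ has volume at most $C_Nd\tau$ if $d\tau\le1$. Brudnyi and Ganzburg [6] proved that

$$\sup_I|p|\le(4N/|E|)^d\sup_E|p|$$

for every measurable $E\subset I$ of volume $|E|>0$. Together they give a discrete Remez inequality of the type due to Yomdin [22].

**LEMMA 5.1.** *There are an integer $A\ge2$ and a number $B\ge1$, depending only on $N$, with the following property. Let $k\ge1$, divide an axis-parallel cube $I$ into $(Ak)^N$ equal closed cubes, and choose a point $x_j$ in each. If $p\in\mathbb P_{2k}$ and $|p(x_j)|\le\delta$ for at least half of the indices, then $\sup_I|p|\le B^k\delta$.*

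*Proof.* We may assume that $I=[0,1]^N$, that $p$ is not constant, and that $\delta>0$. Apply Wongkew's estimate to $p^2-\delta^2$ with $d=4Nk$ and $\tau=\sqrt N/(Ak)$. For large $A$, the small cubes that meet $\{|p|=\delta\}$ have total volume at most $1/4$. Every other small cube with $|p(x_j)|\le\delta$ lies in $\{|p|\le\delta\}$. This set therefore has volume at least $1/4$ in $I$, and we can take $B=(16N)^{2N}$. □

Given values $b_j$ at these points, the *local decoder* performs two steps.

1. Minimize $\sum_j|F(x_j)-b_jE(x_j)|^2$ over $E\in\mathbb P_k$ and $F\in\mathbb P_{2k}$, subject to $\sum_jE(x_j)^2=1$.
2. Return a polynomial $\hat p\in\mathbb P_k$ that minimizes $\sum_j|F(x_j)-\hat p(x_j)E(x_j)|^2$.

The polynomial $E$ plays the role of the error locator in [20]. After $F$ is eliminated by orthogonal projection, the first step asks for a smallest singular vector. The second is a linear least squares problem.

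**LEMMA 5.2.** *There is $D\ge1$, depending only on $N$, with the following property. If $p\in\mathbb P_k$ and $|b_j-p(x_j)|\le\delta$ with at most $k^N$ exceptions, then $\sup_I|\hat p-p|\le D^k\delta$.*

*Proof.* Put $M=(Ak)^N$. Since $\dim\mathbb P_k>k^N$, a nonzero $E_0\in\mathbb P_k$ vanishes at the exceptional points. By Lemma 5.1 it does not vanish at all points $x_j$, so it can be normalized. The pair $(E_0,pE_0)$ shows that the minimum in the first step is at most $\delta^2$.

Since $|E(x_j)|\le1$, we have $|F-pE|\le2\delta$ at all nonexceptional points. These make up at least half of all points, so Lemma 5.1 gives $\sup_I|F-pE|\le2B^k\delta$. By minimality in the second step and the triangle inequality,

$$|E(x_j)|\,|\hat p(x_j)-p(x_j)|\le4\sqrt M B^k\delta\qquad\text{for all }j.$$

We also have $\sup_I|E|\ge M^{-1/2}$. Lemma 5.1 thus implies $|E(x_j)|>\frac12M^{-1/2}B^{-k}$ for more than half of the indices. For those indices, $|\hat p(x_j)-p(x_j)|\le8MB^{2k}\delta$. One more application of Lemma 5.1 gives $\sup_I|\hat p-p|\le8(Ak)^NB^{3k}\delta$. □

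For the global method, divide $[0,\pi]^N$ into $\ell^N$ equal closed cubes, called *cells*. Each cell supplies one of its points and one value. The cell is *bad* if this value differs by more than $\epsilon$ from the value of $Q$ at that point.

**THEOREM 5.3.** *There are constants $c_0,C_1>0$ with the following property. Let $m$ be an integer with $1\le m\le c_0\ell$, and let $0\le\mu\le c_0$. Suppose that $Q\in\mathcal B$ and that at most $(\mu\ell)^N$ cells are bad. From the data, $m$ and $\mu$, one can compute $\hat Q\in\mathbb P_{2m}$ with*

$$\|\hat Q-Q\|_\infty\le C_1e^{C_1\mu m}\big(\epsilon+e^{-\alpha m}\big). \tag{5.1}$$

*In exact arithmetic, this takes $O(m\ell^N)$ calls of the local decoder, each with $O(\ell^N)$ points, and a number of further operations that is polynomial in $\ell$.*

*Proof.* Set

$$c_0=\frac1{4\cdot3^Ne\pi AND},\qquad d=\Big\lfloor\frac{c_0\ell}m\Big\rfloor\ge1,\qquad k=\Big\lfloor\frac{4\mu\ell}d\Big\rfloor+1.$$

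Then

$$kd>4\mu\ell,\qquad Akd\le5Ac_0\ell\le2\ell,\qquad k\le1+8\mu m/c_0. \tag{5.2}$$

Extend the cells and their data evenly and $2\pi$-periodically in each variable. Let $P$ be the polynomial for $Q$ from Lemma 2.1(i), written in angular coordinates. Outside the bad cells, the data approximate $P$ within $\delta:=\epsilon+C_0e^{-\alpha m}$.

*Patches.* A patch is a cube with $Akd$ cells on each side. By (5.2), it contains at most $(2\mu\ell)^N<k^Nd^N/2$ bad cells. Divide it into $(Ak)^N$ blocks with $d$ cells on each side. Selecting the cell at the same position in every block gives $d^N$ disjoint families of cells, each as required in Lemma 5.1. More than half of these families contain at most $k^N$ bad cells.

Let $T$ be a trigonometric polynomial of degree at most $2m$ in each variable. A patch has side $\pi Akd/\ell$. By (2.1), the Taylor polynomial of $T$ of total degree $k-1$ at the center has error at most

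$$\frac{(\pi ANmkd/\ell)^k}{k!}\|T\|_\infty\le\tau\|T\|_\infty,\qquad\tau:=(4\cdot3^ND)^{-k}, \tag{5.3}$$

on the patch.

*Iteration.* Let $Z$ be the equispaced grid with $(4m)^N$ points on the torus. Let $\mathcal V$ be the discrete de la Vallée Poussin operator on $Z$, whose univariate kernel is $4mF_{2m}-mF_m$. It maps values on $Z$ to trigonometric polynomials of degree at most $2m$ in each variable. It reproduces those of degree at most $m$, and its norm with respect to the uniform norms is at most $3^N$.

Start with $T_0=0$. Given $T_i$, subtract it from the data. For each $z\in Z$, choose a patch containing $z$ and run the local decoder on each of its $d^N$ families. Let $v(z)$ be the median of the resulting values $\hat p(z)$. Put

$$T_{i+1}=\mathcal V(T_i|_Z+v).$$

Write $e_i=\|P-T_i\|_\infty$, and apply (5.3) to $P-T_i$. Lemma 5.2 shows that more than half of the families give

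$$|\hat p(z)-(P-T_i)(z)|\le D^k(\delta+\tau e_i)+\tau e_i.$$

The median satisfies the same bound. Since $\mathcal V(P|_Z)=P$, we conclude that

$$e_{i+1}\le3^ND^k\delta+2\cdot3^ND^k\tau e_i\le3^ND^k\delta+\tfrac12e_i.$$

We have $e_0\le C$. After $\lceil2\alpha m\rceil$ steps, the error is therefore at most $Ce^{-\alpha m}+2\cdot3^ND^k\delta$. Averaging the last iterate over the reflections $\theta_i\mapsto-\theta_i$ gives an element $\hat Q$ of $\mathbb P_{2m}$ and does not increase its distance from $P$. The bound on $k$ in (5.2) now yields (5.1). Each step uses $(4md)^N=O(\ell^N)$ calls of the local decoder. □

**COROLLARY 5.4.** *There are $C_*,\eta_*>0$ such that (1.6) holds for all $s\ge0$ and $0<C_*\epsilon\le\eta\le\eta_*$. If also $\eta\le\epsilon^\vartheta$ for some $\vartheta\in(0,1)$, then*

$$c\,\vartheta^N(s+1)L^N\le n_{\rm cvx}(\eta,\epsilon,s)\le C(s+1)L^N.$$

*Proof.* The lower bounds follow from Theorems 4.2 and 4.5 with $\kappa=1/(2\beta)$, since $\eta\le\epsilon^\vartheta$ means $L\ge\vartheta\Lambda$. The upper bound for $n_{\rm cvx}$ is Corollary 3.2(ii).

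For the upper bound in (1.6), we may assume $t\le L$. Otherwise we increase $\epsilon$ to $\eta^2$, which changes $\Lambda/t$ by a factor of at most two. Choose $C_*$ and $\eta_*$ so that $e^{t/2}\ge2C_1$ in either case.

Put $m=\lceil\Lambda/\alpha\rceil\le CL$ and $\mu=c't/L$, with a constant $c'$ so small that $\mu\le c_0$ and $C_1\mu m\le t/2$. Sample at the centers of the cells for

$$\ell=\big\lceil\max\{m/c_0,\ s^{1/N}/\mu\}\big\rceil.$$

By (5.1), the error is at most $2C_1e^{t/2}\epsilon\le\eta$. The number of samples is $\ell^N\le C(L^N+s(L/t)^N)$. □

The method also applies to prescribed scattered nodes, because empty cells near the boundary can be counted as failures.

**COROLLARY 5.5.** *For every $\vartheta\in(0,1)$, there are $c,C>0$ with the following property. For all nodes with fill distance $h\le c$, all $s\le ch^{-N}$ and all $\epsilon\in[0,1]$, there is a method, with cost as in Theorem 5.3, whose error on $\mathcal B$ is at most*

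$$C\big(\epsilon^\vartheta+e^{-c/h}\big).$$

*Proof.* If $\epsilon>e^{-\alpha}$, return zero. Otherwise fix $\mu\in(0,c_0]$ with $C_1\mu\le(1-\vartheta)\alpha$. Put $\zeta=\mu^N/(4N)$ and $\ell=\lfloor r_*\sin\zeta/h\rfloor$.

A cell contained in $[\zeta,\pi-\zeta]^N$ corresponds to a box in $R$ with sides at least $\pi r_*\sin\zeta/\ell\ge3h$. It therefore has a node in its interior, and we use that sample. To every other cell we assign its center and the value zero. The fraction of these other cells is at most $2N(\zeta/\pi+1/\ell)$, which is at most $\mu^N/2$ for small $h$. For small $c$, we also have $s\le(\mu\ell)^N/2$.

Apply Theorem 5.3 with $m=\lfloor\min\{c_0\ell,\alpha^{-1}\log(1/\epsilon)\}\rfloor$, where $\log(1/0)=\infty$. Since $\epsilon\le e^{-\alpha m}$, the error is at most $2C_1e^{-\vartheta\alpha m}$, which has the asserted form. □

## 6. A parametric Poisson problem

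The ball $\mathcal B$ may contain many functions that do not come from (1.1). The following example shows that the sample counts do not depend on such functions. We equip $H_0^1(-1,1)$ with the norm $\|v'\|_{L^2}$.

**PROPOSITION 6.1.** *Let $\mathcal D=(-1,1)$ and $G=1$. There is a continuous coefficient $a$, affine in $y$ and with values in $[3/4,5/4]$, such that the class*

$$\mathcal Q=\{y\mapsto q(u(y,\cdot)):\|q\|\le1/2\}$$

*is contained in $\mathcal B$. Both (1.6) and (1.7) hold with $\mathcal Q$ in place of $\mathcal B$ whenever $0<C_*\epsilon\le\eta\le\sqrt\epsilon$ and $\eta$ is sufficiently small.*

*Proof.* Let $\Gamma:[1/2,1]\to[-1,1]^N$ be a continuous space-filling curve that preserves normalized Lebesgue measure, such as a Hilbert curve. Extend it by a constant to $[0,1/2]$ and then evenly. Fix $\sigma>0$ with $\sigma\sum_iw_i^{-1/2}\le1/4$, and put

$$a(y,x)=1+\sigma\,\Gamma(x)\cdot y.$$

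By symmetry, $\partial_xu(y,x)=-x/a(y,x)$. This expression is holomorphic in $y$ near the closed polydisc $|y_i|\le w_i^{-1/2}$, and its $L^2$ norm on that polydisc is at most $2$. Hence $\mathcal Q\subset\mathcal B$, and the upper bounds carry over.

Let $dz$ be normalized Lebesgue measure on $[-1,1]^N$. For $g\in L^2(dz)$, the functional

$$q(v)=-2\int_{1/2}^1g(\Gamma(x))\,v'(x)\,\frac{dx}x$$

has norm at most $3\|g\|_{L^2}$. Its quantity of interest is

$$Q_g(y)=\int\frac{g(z)}{1+\sigma z\cdot y}\,dz.$$

We claim that, for a small constant $\kappa$, every $p=\sum_\nu p_\nu y^\nu\in\mathcal P(\kappa,2\eta)$ is within $\epsilon/2$ of $\mathcal Q$. Let $m\le\kappa L$ be the degree bound of this class, and put $M=\lceil2L\rceil$. For small $\kappa$, we have $Nm\le M$. Define $g\in\mathbb P_M$ by

$$\int g\chi\,dz=\sum_\nu p_\nu\frac{\partial^\nu\chi(0)}{(-\sigma)^{|\nu|}|\nu|!}\qquad\text{for all }\chi\in\mathbb P_M. \tag{6.1}$$

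Put $\tau=1/(32N)$. Every complex number of modulus at most $\tau$ equals $\cos\theta$ for some $\theta$ with $|\operatorname{Im}\theta|\le2\tau$. Cauchy's estimate, (2.1) and the Legendre bound $\sup_{[-1,1]^N}|\chi|\le(M+1)^N\|\chi\|_{L^2}$ thus give

$$|\partial^\nu\chi(0)|\le\nu!\,\tau^{-|\nu|}e^{M/16}(M+1)^N\|\chi\|_{L^2}.$$

Moreover, $\nu!\le|\nu|!$ and $\sum_\nu|p_\nu|\le C\|p\|_K\le Ce^{\beta m}\sqrt\eta$. Consequently,

$$\|g\|_{L^2}\le CL^Ne^{L/8}\big(e^\beta(\sigma\tau)^{-N}\big)^m\sqrt\eta.$$

Choose $\kappa$ so small that the $m$-th power is at most $e^{L/8}$. For small $\eta$, we then have $\|g\|_{L^2}\le1/6$, so $Q_g\in\mathcal Q$.

For $\chi(z)=\sum_{j=0}^M(-\sigma z\cdot y)^j$, the right-hand side of (6.1) equals $p(y)$. Since $|\sigma z\cdot y|\le1/4$,

$$\|Q_g-p\|_\infty\le4^{-M}/6\le\eta^2/6\le\epsilon/2.$$

This proves the claim.

Data that are $(\epsilon/2,s)$-admissible for $p$ are therefore $(\epsilon,s)$-admissible for $Q_g$. A method with error at most $\eta$ on $\mathcal Q$ thus has error at most $2\eta$ on $\mathcal P(\kappa,2\eta)$ at noise level $\epsilon/2$. Theorems 4.2 and 4.5 give the lower bounds, because this change of parameters alters $L$, $\Lambda$ and $t$ only by bounded factors. □

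## 7. Concluding remarks and open questions

The scheme (1.3) is more robust than the estimate (1.4) indicates. It keeps a rate of the form $\exp(-C/\sqrt h)$ under any bounded number of failures, and the term $c\sqrt\epsilon$ can be replaced by $8\epsilon$. On quasi-uniform nodes, as soon as one solve may fail, no other kernel, geometric penalty or convex loss in (1.5) improves the form of this rate. Error locators restore the rate $\exp(-c/h)$ and tolerate a small constant fraction of failures.

We have not optimized the constants, which deteriorate with $N$, and we have not analyzed rounding errors in Section 5. The lower bounds for (1.5) do not cover node-dependent losses or parameters chosen from the data. Deterministic methods of that kind are subject to Theorem 4.2, and we do not know whether an iteratively reweighted version of (1.3) can attain it. Another open question is the largest fraction of failures that is compatible with accuracy $\epsilon^\vartheta$ as $\epsilon\to0$. By (1.6), this fraction has order $(1-\vartheta)^N$.
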